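\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\LARGE\bf A Short Consistency Proof for a Permutation Test on Complex Sample Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}
Clustered survey data are not exchangeable, so the ordinary permutation test does not apply to them. Toth's pseudo-permutation test permutes estimated cluster effects and within-cluster residuals instead. His main result says that, under four conditions, estimating the cluster effects has no asymptotic effect on the $p$-value. We prove this by conditioning on all but one cluster effect. The argument gives convergence in mean and uses only two of the four conditions. We also prove the almost sure form of the result under all four. Removing two conditions matters, because the four together force every large sample to contain only one of the groups being compared.

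\section{Introduction}

A permutation test ranks an observed statistic among the values it takes on rearrangements of the data \citep{fisher35, pitman38}. For clustered samples, \citet{toth17} proposed rearranging the two components of a random-effects model separately. These components have to be estimated, and his Proposition~2.1 states that the resulting $p$-value agrees asymptotically with the one based on the true components.

The only earlier proof we know is the original one. It bounds the estimation error in the statistic under a balance condition on the group counts. It then separates tied from untied permutations and compares the error with an assumed gap between the values of the statistic. Two of its steps need further justification: almost sure convergence is inferred from a variance bound, and a gap between signed values is applied to absolute values.

The purpose of this article is to give a simpler, complete proof. The observation behind it is that the same coefficients multiply the estimation errors and the cluster effects. They therefore cancel, and one continuously distributed cluster effect does the work of both the gap condition and the balance condition. Ties require no separate treatment.

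The formula for the estimation error is due to \citet{toth17}. Comparing an approximate randomization test with an ideal one is also the strategy of \citet{canay17}, for a fixed finite group, and of \citet{toulis19}, for regression residuals. Combining a perturbation bound with the concentration function of \citet{levy37} is a standard device; see, for example, \citet{cck14}. No theorem from these works is used below.

Section~\ref{sec:test} describes the test and contains the proofs. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Permutation Tests}\label{sec:test}

\subsection{Data from a Complex Sample Design}

A sample of size $n$ has $C_n$ clusters, of sizes $n_1,\ldots,n_{C_n}$. Unit $j$ of cluster $i$ has a group label $g_{ij}\in\{0,1\}$ and a weighted residual $\eta_{ij}$. Following \citet{scott69} and \citet{toth17}, the super-population model under the null hypothesis is
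\begin{equation}\label{model}
\eta_{ij}=\nu_i+\epsilon_{ij}.
\end{equation}
The $\nu_i$ and $\epsilon_{ij}$ are mutually independent, with mean zero and continuous distribution functions $F_\nu$ and $F_{\epsilon_i}$. They are also independent of the labels and cluster sizes. The test statistic is
\[
\psi(\eta,\mathbf g)=\sum_{i,j}g_{ij}\eta_{ij},
\]
and $n_i(g)=\sum_j g_{ij}$ counts the units of cluster $i$ with label 1.

\subsection{Method and Conditions}

Let $\mathcal S_n$ consist of all $\sigma=(\sigma_0,\sigma_1,\ldots,\sigma_{C_n})$, where $\sigma_0$ permutes the clusters and $\sigma_i$ permutes the units of cluster $i$. Write $\xi_i=n_i^{-1}\sum_j\epsilon_{ij}$. The cluster means and the deviations from them are
\[
\hat\nu_i=\nu_i+\xi_i,\qquad \hat\epsilon_{ij}=\epsilon_{ij}-\xi_i .
\]
The permuted values and permuted pseudo-values are
\[
\sigma(\eta)_{ij}=\nu_{\sigma_0(i)}+\epsilon_{i\sigma_i(j)},\qquad
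\sigma(\hat\eta)_{ij}=\hat\nu_{\sigma_0(i)}+\hat\epsilon_{i\sigma_i(j)} .
\]
Put $T_\sigma=\psi(\sigma(\eta),\mathbf g)$ and $\hat T_\sigma=\psi(\sigma(\hat\eta),\mathbf g)$. At the identity both equal the observed statistic $T$. Let $\mathcal V_n=\{T_\sigma:\sigma\in\mathcal S_n\}$.

Choose $m=m_n\ge1$ permutations independently of the effects and errors, either at random or by listing all of $\mathcal S_n$. With $\alpha=|T|$, the two $p$-values are the following averages over the chosen permutations:
\[
\hat p_n=\frac1m\sum_\sigma\mathbf 1_{\{|\hat T_\sigma|>\alpha\}},\qquad
p_n=\frac1m\sum_\sigma\mathbf 1_{\{|T_\sigma|>\alpha\}} .
\]
Everything below also holds with $\ge\alpha$ in both averages. We condition throughout on the labels, cluster sizes and chosen permutations. The unconditional limits follow by bounded convergence.

Toth's proposition asserts that $\hat p_n-p_n\to0$ when the four conditions below hold with probability 1. Its statement leaves the mode of convergence open. We treat convergence in mean first, and almost sure convergence in Section~\ref{sec:as}.

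\begin{proposition}\label{main}
For samples from model (\ref{model}), consider the conditions
\begin{enumerate}
\item\label{c1} $E\epsilon_{ij}^2<M$ for some finite $M$ and all $i,j$;
\item\label{c2} for some $\delta>0$ and all $n$, distinct elements of $\mathcal V_n$ differ by more than $\delta$;
\item\label{c3} $C_n\max_i n_i^{-1/2}\to0$;
\item\label{c4} $|n_k(g)-n_l(g)|\le K$ for some finite $K$ and all $n,k,l$.
\end{enumerate}
Conditions \ref{c1} and \ref{c3} alone imply
\[
\lim_{n\to\infty}E|\hat p_n-p_n|=0 .
\]
\end{proposition}

Conditions \ref{c1} and \ref{c3} make the total estimation error $Z=\sum_i|\xi_i|$ small:
\begin{equation}\label{Z}
EZ\le\sqrt M\sum_i n_i^{-1/2}\longrightarrow0 .
\end{equation}
The other ingredient is the concentration function $Q(t)=\sup_xP(|\nu_1-x|\le t)$. It tends to 0 as $t\downarrow0$, because a continuous distribution function is uniformly continuous.

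\medskip
\noindent\emph{proof:}

Fix $\sigma$. Let $a_i=n_i(g)$ and $b_i=a_{\sigma_0^{-1}(i)}$; these are the coefficients of $\nu_i$ in $T$ and $T_\sigma$. Set $D=\max_i|b_i-a_i|$. By the definitions,
\[
|\hat T_\sigma-T_\sigma|=\Big|\sum_i(b_i-a_i)\xi_i\Big|\le DZ .
\]
Call $\sigma$ \emph{discordant} if its indicators in $\hat p_n$ and $p_n$ differ. Then $\hat T_\sigma\neq T_\sigma$, and $|T|$ lies between $|T_\sigma|$ and $|\hat T_\sigma|$. Hence
\begin{equation}\label{key}
D>0\quad\text{and}\quad\min\big(|T_\sigma-T|,\,|T_\sigma+T|\big)\le DZ .
\end{equation}

Choose $k$ with $|b_k-a_k|=D$, and condition on all effects and errors except $\nu_k$. This fixes $Z$. Each of $T_\sigma\pm T$ is now an affine function of $\nu_k$. Its slope $b_k\pm a_k$ has absolute value at least $D$, since $a_k,b_k\ge0$. So (\ref{key}) confines $\nu_k$ to two intervals of radius at most $Z$, and $\sigma$ is discordant with probability at most $2EQ(Z)$. Averaging over the chosen permutations and applying Markov's inequality gives, for every $t>0$,
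\begin{equation}\label{bound}
E|\hat p_n-p_n|\le 2EQ(Z)\le 2Q(t)+2EZ/t .
\end{equation}
Let $n\to\infty$, using (\ref{Z}), and then let $t\downarrow0$. \hfill$\Box$

\subsection{Almost Sure Convergence}\label{sec:as}

An almost sure limit depends on how samples of different sizes are related. We say that the samples come from \emph{one array} if sample $n$ uses the variables with $i\le C_n$ and $j\le n_i$ from a single infinite array satisfying (\ref{model}). This includes a sample that grows by the addition of units and clusters. The labels may change with $n$.

\begin{proposition}\label{as}
Suppose Conditions \ref{c1}--\ref{c4} hold with probability 1, where $\delta$ may be random.
\begin{enumerate}
\item[(a)] However the samples are related, for all large $n$ every unit in sample $n$ has the same label.
\item[(b)] If the samples come from one array, then with probability 1, for all large $n$, no $\sigma\in\mathcal S_n$ is discordant. In particular, $\hat p_n=p_n$ for all large $n$.
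\end{enumerate}
\end{proposition}

Part (a) shows that the relation between samples is immaterial when both groups are represented, because the four conditions then cannot all hold. Part (b) settles the case that remains. Toth's commentary reads Condition \ref{c2} as a gap between absolute values. That reading is covered too: it implies Condition \ref{c2}, since by continuity $\mathcal V_n$ almost surely contains no pair $x,-x$ with $x\ne0$.

\medskip
\noindent\emph{proof:}

We may take $\delta\le1$. Condition \ref{c3} gives $\min_i n_i\to\infty$.

(a) Suppose cluster $i$ contains both labels. Any two of its errors can be placed at units with different labels and then swapped, which changes the statistic by their difference. The errors are almost surely distinct, so Condition \ref{c2} makes them $\delta$ apart. Thus $\delta(n_i-1)\le2\max_j|\epsilon_{ij}|$, and
\[
0<E\delta^2\le 4Mn_i/(n_i-1)^2 .
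\]
This is impossible for large $n$. So eventually $a_i\in\{0,n_i\}$ for every $i$. Once $\min_i n_i>K$, Condition \ref{c4} forces the same choice in every cluster.

(b) If the $a_i$ are all equal, then $D=0$ for every $\sigma$. So consider only large $n$ with $a_k\ne a_l$ for some $k,l$. By (a), all labels in such a sample equal 1, and $a_i=n_i$. Discard a null set, so that the strong law of large numbers holds in each cluster, the $\nu_i$ satisfy no nontrivial integer linear relation, and the sequence $(\nu_i)$ has pairs of terms arbitrarily close together. The last property holds because some bounded interval contains infinitely many terms.

Placing $\nu_i,\nu_j$ in clusters $k,l$ and swapping them shows that $K|\nu_i-\nu_j|>\delta$ for all $i<j\le C_n$. Hence $C_n$ is bounded, and $Z\to0$ by the strong law. If $D>0$, then $T_\sigma-T=\sum_i(b_i-a_i)\nu_i\ne0$, so $|T_\sigma-T|>\delta$. Also, since every $a_i$ and $b_i$ is within $K$ of $n_1$,
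\[
\frac{T_\sigma+T}{2n_1}
=\sum_{i\le C_n}\Big(\frac{a_i+b_i}{2n_1}\,\nu_i+\frac{a_i}{n_1}\,\xi_i\Big)
=\sum_{i\le C_n}\nu_i+o(1)
\]
uniformly in $\sigma$. The last sum takes finitely many values, all nonzero, so $|T_\sigma+T|\to\infty$ uniformly in $\sigma$. As $DZ\le KZ\to0$, (\ref{key}) eventually fails for every $\sigma$. \hfill$\Box$

\section{An Example}\label{sec:ex}

The simulations of \citet{toth17} use normal cluster effects and three kinds of labels: independent across units, correlated within clusters, and constant within clusters. Consider any of these with $C$ clusters of $C^3$ units each, and let $C\to\infty$. Both groups appear with probability tending to 1. By Proposition \ref{as}(a), the four conditions cannot all hold.

Proposition \ref{main} applies to all three kinds of labels. In fact, if $F_\nu$ has a density bounded by $B$, then $Q(t)\le2Bt$, and (\ref{Z}) and (\ref{bound}) give
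\[
E|\hat p_n-p_n|\le4B\sqrt M\sum_i n_i^{-1/2} .
\]
In this example the right side is $4B\sqrt{M/C}$, whatever the labels and the number of permutations.

\section{Discussion}\label{sec:disc}

Consistency of the pseudo-permutation $p$-value follows from the deterministic observation (\ref{key}) and one conditioning step. The proof needs no gap between values of the statistic and no balance between group counts. It therefore covers samples containing both groups, which the original conditions exclude.

Like the original proposition, our results take model (\ref{model}) as given. Weighted residuals from a fitted regression obey linear constraints and can satisfy that model only approximately. The effect of estimating the regression coefficients is a separate question.

\begin{thebibliography}{9}

\bibitem[Canay et~al.(2017)]{canay17}
I.~A. Canay, J.~P. Romano, and A.~M. Shaikh. Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85:1013--1030, 2017.

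\bibitem[Chernozhukov et~al.(2014)]{cck14}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximation of suprema of empirical processes. \emph{The Annals of Statistics}, 42:1564--1597, 2014.

\bibitem[Fisher(1935)]{fisher35}
R.~A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, Edinburgh, 1935.

\bibitem[L\'evy(1937)]{levy37}
P.~L\'evy. \emph{Th\'eorie de l'addition des variables al\'eatoires}. Gauthier-Villars, Paris, 1937.

\bibitem[Pitman(1938)]{pitman38}
E.~J.~G. Pitman. Significance tests which may be applied to samples from any populations: III. The analysis of variance test. \emph{Biometrika}, 29:322--335, 1938.

\bibitem[Scott and Smith(1969)]{scott69}
A.~Scott and T.~M.~F. Smith. Estimation in multi-stage surveys. \emph{Journal of the American Statistical Association}, 64:830--840, 1969.

\bibitem[Toth(2017)]{toth17}
D.~Toth. A permutation test on complex sample data. arXiv:1712.04845, 2017.

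\bibitem[Toulis(2019)]{toulis19}
P.~Toulis. Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218, 2019. Earlier title: Life after bootstrap: residual randomization inference in regression models.

\end{thebibliography}

\end{document}
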